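\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TMTn}[1]{\mathsf{TMT}_{#1}}
\newcommand{\MONn}[1]{\mathsf{MON}_{#1}}
\newcommand{\SPn}[1]{\mathsf{SPAWN}_{#1}}
\newcommand{\RT}{\mathsf{RT}}
\newcommand{\FST}{\mathsf{FST}}
\newcommand{\Trans}{\operatorname{Trans}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sublinear Recall Is Finite-State: Multi-Agent Collapse with Pops, Spawning, Sampling, and Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salishev proved that a fixed population of deterministic bounded-window agents that only append, route, and copy transcript blocks realizes exactly the finite-state transductions. We prove the same conclusion under much weaker hypotheses. The agents may sample their actions and spawn without limit. They may also pop blocks, resume dormant agents, and call an arbitrary stateful tool, even a noncomputable one, provided that the expected number of these three operations is $o(n)$ on inputs of length $n$. If such a system computes a partial function with success probability bounded above $1/2$, then a deterministic finite-state transducer computes that function.

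The threshold is sharp. For every $\alpha>0$, deterministic machines with $\alpha n+O(1)$ pops decide exactly the linear-time languages. Without a margin above $1/2$, one expected pop suffices for every decidable language. Sampling also permits expected pop counts such as $n/\log n$, so a sublinear budget need not be a bounded one. The proof shortens input factors that are rarely recalled and controls the output by an anticoncentration argument in the free group.
\end{abstract}

\section{Introduction}

A Transformer with a fixed window handles a long input through a surrounding system that decides what each call sees. That system appends text, passes messages, and starts new agents. Sometimes it also returns to state that has left the window, by deleting a block, waking a suspended agent, or querying an external store.

Salishev~\cite{Salishev} formalized this layer as the Transcript-Managed Transducer $\TMTn{k}$ and classified its two extremes. With no pops, every fixed population of $m$ deterministic agents is finite-state:
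\[
\Trans(\MONn{m})=\Trans(\FST).
\]
This \emph{monotone collapse}~\cite[Theorem~2]{Salishev} is the main new theorem of that paper. With unrestricted pops, one transcript gives the deterministic context-free languages and two give the recursively enumerable languages. Unbounded spawning and writable stores lie outside the collapse. These results leave a quantitative question:

\begin{quote}
How often must a bounded-window system return to hidden state in order to compute anything that a finite-state transducer cannot?
\end{quote}

We show that it must do so at a linear rate. Section~\ref{sec:model} introduces the Recall Transducer $\RT$, in which writing records and passing references to them are free. Only a \emph{recall}, which opens one record and consults an arbitrary external service, is charged. This model simulates $\TMTn{k}$ as well as the class $\SPn{m}$ of orchestrations with $m$ active agents, any number of dormant agents, and a stateful tool.

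Four assumptions remain in force:
\begin{enumerate}[leftmargin=1.5em]
\item control sets and block alphabets are finite,
\item the input is read once, from left to right,
\item one step consults boundedly many blocks and agents,
\item references to blocks and agents are opaque.
\end{enumerate}

\paragraph{Hierarchy summary}
Write $\Trans_{o(n)}(\mathcal C)$ for the partial functions computed with bounded error by sampled machines of class $\mathcal C$ with $o(n)$ expected charged operations. For all fixed $k$ and $m$ we prove
\[
\begin{aligned}
\Trans_{o(n)}(\RT)&=\Trans(\FST),\\
\Trans_{o(n)}(\TMTn{k})&=\Trans(\FST),\\
\Trans_{o(n)}(\SPn{m})&=\Trans(\FST).
\end{aligned}
\]
The monotone collapse is the case of the last identity with no sampling, no spawning, and no charged operation.

\paragraph{Results and contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \emph{Sublinear-recall collapse.}
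Theorem~\ref{thm:main} proves the first identity for every error bound below $1/2$. It concerns full transductions, with outputs of unbounded length. Running time, the number of writes, and the memory of the external service are unrestricted.

\item \emph{A lower bound for every task that is not finite-state.}
Corollary~\ref{cor:agents} gives the other two identities. Every bounded-error orchestration for such a task performs at least $cn$ expected pops, resumptions, and tool calls on some input of length $n$, for some $c>0$ and infinitely many $n$.

\item \emph{Sharpness.}
The budget $o(n)$ cannot be raised to $\alpha n$ for any $\alpha>0$ (Proposition~\ref{prop:linear}). The margin above $1/2$ cannot be dropped (Proposition~\ref{prop:margin}). In the lower bound, ``infinitely many $n$'' cannot be replaced by ``all large $n$,'' even when all inputs of length at most $n$ are counted (Proposition~\ref{prop:intermediate}).
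\end{enumerate}

\paragraph{Scope}
A fixed finite-precision Transformer with a fixed window and a sampling rule defines one distribution over actions for each of finitely many visible contexts. We use no other property of it. As in~\cite{Salishev}, a fixed visible suffix is encoded as a single top symbol. The results are asymptotic and require bounded error on every input. They give no bound on the size of the equivalent finite-state transducer.

\section{Related Work}

Table~\ref{tab:compare} compares the closest finite-state collapse theorems.

\begin{table*}[t]
\caption{Conditions under which a one-way machine is finite-state.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\hline
Work & Task & Control & Retained memory & Access to hidden memory\\
\hline
Rabin~\cite{Rabin} & Recognition & Probabilistic & Constant & ---\\
Ka\c{n}eps and Freivalds~\cite{KF} & Recognition & Probabilistic & $o(\log\log n)$ & Unrestricted\\
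Cui et al.~\cite{Cui}, summarization & Transduction & Deterministic & Constant & ---\\
Salishev~\cite{Salishev} & Transduction & Deterministic & Unbounded, fixed population & None\\
\hline
This work & Transduction & Probabilistic & Unbounded, with spawning and tools & $o(n)$ expected accesses\\
\hline
\end{tabular}
\end{table*}

\paragraph{Context management}
The closest work is~\cite{Salishev}, whose input, output, and completion conventions we adopt. Its proof tracks a finite summary of the visible state, which stops determining the future once a hidden block can return. It treats sampling only under positive-probability acceptance.

Cui, Wei, and He~\cite{Cui} show that summarization confines a fixed Transformer to constant space, while their appending scheme reaches linear space. Viriyasuthee~\cite{Vir} also identifies finite-context models with finite automata. In the other direction, Yang, Srebro, and Li~\cite{YSL} quantify the power of recursive calls, and Qiao et al.~\cite{Qiao} construct Turing-complete agents. Zhao et al.~\cite{Zhao} study the resource costs of agent harnesses, including memory movement. Our question is the least access rate at which any task beyond finite-state becomes possible.

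\paragraph{Minimal resources for nonregularity}
Rabin~\cite{Rabin} proved that probabilistic finite automata with an isolated cut point recognize only regular languages. Ka\c{n}eps and Freivalds~\cite{KF} extended this to one-way machines with $o(\log\log n)$ space. A space bound does not cover our machines, which may store their whole input and later inspect, say, $n/\log n$ blocks of it.

Bordihn and Mitrana~\cite{BM} count nonregular grammar rules and push moves; see the survey~\cite{MP}. An unambiguous grammar for a nonregular language needs linearly many such rules infinitely often. A nondeterministic pushdown automaton, charged for its cheapest accepting run, can accept a nonregular language with $O(\log n)$ pushes. We leave pushes free, allow any number of stores, and charge expected reads.

\paragraph{Probabilistic transducers}
Freivalds and Winter~\cite{FW} compute nonrational relations such as $\{(0^j1^j,2^j)\}$ with probabilistic finite transducers. Outside the domain, they require only that no single output be likely. We require that failure to complete be the likely outcome there. The two conventions agree on total functions.

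\paragraph{Techniques}
Lemma~\ref{lem:shorten} is Rabin's compactness idea. Our records and handles resemble those of storage modification machines~\cite{Sch}. The choice of a scale by pigeonhole in Lemma~\ref{lem:shield} is in the spirit of overlap arguments for on-line machines; see~\cite{JSV}. Lemma~\ref{lem:test} is a statement of Littlewood--Offord type~\cite{Erdos,TV}, proved by the standard method of tracking the $\ell^2$ norm of a random walk. The last step uses Choffrut's characterization of subsequential functions~\cite{Choffrut,BR}.

\section{Model}
\label{sec:model}

\subsection{Recall Transducer}

The empty word is $\varepsilon$. The symbol $\dashv$ ends the input, and $\bot$ is supplied in internal rounds.

\begin{definition}[Recall Transducer $\RT$]
\label{def:rt}
A \emph{recall transducer} has a finite state set $Q$ with an initial state, finite input, output, and label alphabets $\Sigma,\Omega,\Lambda$, a number $k\ge1$ of registers, and a status map
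\[
\chi:Q\to\{\mathrm{input},\mathrm{internal},\mathrm{recall},\mathrm{halt}\}.
\]
It maintains an append-only log of \emph{records}. Each record has a unique name, its \emph{handle}, and contains a label and $k$ entries. Each entry and each register holds a handle or null. Initially the log is empty, the registers are null, and the unread input is $w\dashv$.

An \emph{ordinary round} takes place in an input or internal state $q$. Its current symbol $a$ is the next input symbol, which is consumed, or $\bot$, respectively. A fixed distribution $\delta(q,a)$ supplies a next state, at most one output symbol, a label, and a register update. The round creates a record containing the label and the old register contents. The update then sets each register to null, to the old content of a specified register, or to the handle of the new record.

A \emph{recall round} takes place in a recall state. It reads no input, emits nothing, and creates no record. It \emph{opens} the record named by register $1$, if that register is not null. The state, the registers, and the contents of the opened record are appended to an initially empty \emph{history}. A fixed \emph{service} receives the entire history, with handles renamed $1,2,\dots$ in order of first occurrence. It returns the next state and the next register contents, each null or a handle occurring in the history. The service may be any function, computable or not.

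A run \emph{completes} if it enters a halting state after consuming $\dashv$, and its \emph{outcome} is then the emitted word. A run that halts early, requests input after $\dashv$, or never halts has outcome $\uparrow$.
\end{definition}

The class $\FST$ of~\cite{Salishev} is the case with no recall states and point-mass distributions. Its registers are irrelevant, and $\Trans(\FST)$ is the set of partial functions it realizes.

\begin{definition}[Margin and budget]
Let $f:\Sigma^*\rightharpoonup\Omega^*$, and put $f(w):={\uparrow}$ outside $\dom f$. A machine \emph{computes $f$ with margin $\gamma>0$} if on every input $w$ its outcome is $f(w)$ with probability at least $1/2+\gamma$.

Let $R_w\in\mathbb N\cup\{\infty\}$ count the recall rounds on input $w$, and set
\[
b(n):=\max_{|w|\le n}\E\min(R_w,|w|).
\]
The machine is \emph{sublinear} if $b(n)=o(n)$.
\end{definition}

In particular, a machine with $o(n)$ expected recalls is sublinear.

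\subsection{Transcripts and spawning orchestration}

The machines of this subsection use the input, output, and completion conventions above. A \emph{sampled $\TMTn{k}$} has a finite control and $k$ transcripts over a finite block alphabet. Each round samples a next state, at most one output symbol, and one of stay, push, and pop for each transcript. The distribution depends on the state, the current symbol, and the $k$ top blocks. Pops are its \emph{charged operations}.

\begin{definition}[Spawning orchestration $\SPn{m}$]
A \emph{spawning orchestration} has a finite controller, $m$ slots each holding an active agent, and an initially empty pool of dormant agents. An agent has a state from a common finite set and a transcript, which starts empty. A block consists of a symbol from a finite alphabet and possibly a \emph{ticket} naming an agent.

A step sees the controller state, the current symbol, and the states and top-block symbols of the active agents. From a distribution determined by these data, it samples new controller and active-agent states, at most one output symbol, and at most one action. The free actions are:
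\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em]
\item append a block without a ticket to an active transcript,
\item copy an active top block, with its ticket, to the end of an active transcript,
\item \textbf{Spawn}: replace the agent in a slot by a fresh agent.
\end{enumerate}
The charged actions are:
\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item pop an active transcript,
\item \textbf{Resume}: replace the agent in a slot by the dormant agent named in a specified active top block, if there is one,
\item \textbf{Call}: send a block symbol to a tool and append its reply to an active transcript.
\end{enumerate}
An agent displaced by (F3) or (C2) joins the pool, and a block bearing its ticket is appended to a specified active transcript. The reply in (C3) is a block symbol given by an arbitrary fixed function of all requests so far.
\end{definition}

The monotone orchestrations $\MONn{m}$ of~\cite{Salishev} are deterministic members of $\SPn{m}$ that use only (F1) and (F2).

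\begin{proposition}[Recall correspondence]
\label{prop:simulate}
Every sampled $\TMTn{k}$ and every member of $\SPn{m}$ is simulated by a recall transducer with the same outcome distribution and at most three recalls per charged operation.
\end{proposition}

\begin{proof}
Represent a block by a record whose label is its symbol and whose entries include its predecessor's handle and its ticket. For each active transcript, keep the top symbol in the control. Keep the handles of the top block and its predecessor, and the top block's ticket, in three registers. Additional scratch registers let any handle be moved to register $1$. Appending and copying then take only ordinary rounds. A pop takes one recall, which opens the predecessor or reports that there is none. This covers $\TMTn{k}$.

When an agent is displaced, write a \emph{snapshot} record containing its state, its top symbol, and its three registers. The handle of its first snapshot serves as its ticket, so a first displacement needs no recall. While a resumed agent is active, keep its ticket in a further register. If it is displaced again, use one recall to show the service the ticket and the new snapshot, and charge this recall to the preceding \textbf{Resume}.

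A \textbf{Resume} first presents the ticket in a recall. From the history, the service determines whether that agent is dormant and returns its latest snapshot. A second recall opens the snapshot. Finally, a \textbf{Call} is one recall with the request stored in the state, since the history contains all earlier requests.
\end{proof}

\section{Theoretical Results}

We show that a function computed with sublinear recall pulls regular languages back to regular languages and has bounded variation. These two properties give the collapse. Through Section~\ref{sec:variation}, fix a sublinear recall transducer that computes $f$ with margin $\gamma$.

\subsection{Replacing input factors}

Write $w[s,s']$ for the factor of $w$ formed by letters $s+1,\dots,s'$. A run \emph{reaches position $s$} when it has consumed $s$ symbols and is in an input state. The \emph{segment} of $w[s,s']$ consists of the rounds between reaching $s$ and reaching $s'$. It is empty if $s$ is never reached, and it contains all remaining rounds if $s$ is reached but $s'$ is not.

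Before its first recall, a segment only copies the register contents present at its entry. Treat these as $k$ formal \emph{entry symbols}. The \emph{type} of a segment is:
\begin{itemize}[leftmargin=1.5em]
\item $\mathrm{recall}$, if it contains a recall round;
\item $\mathrm{dead}$, if it contains none and never reaches its end;
\item otherwise, its exit state and exit registers. Each register is described as null, an entry symbol, or a handle created in the segment, with the latter numbered by first occurrence among the registers.
\end{itemize}
There are finitely many types. The distribution $\mu(q,u)$ of the type depends only on the entry state $q$ and the factor $u$.

\begin{lemma}[Shortening]
\label{lem:shorten}
For every $\theta>0$ there are $C\ge1$ and a map $\rho:\Sigma^C\to\Sigma^{<C}$ such that $\mu(q,u)$ and $\mu(q,\rho(u))$ have total variation distance at most $\theta$, for all input states $q$ and all $u\in\Sigma^C$.
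\end{lemma}

\begin{proof}
The tuples $(\mu(q,u))_q$, for $u\in\Sigma^*$, lie in a finite product of simplices. Partition it into finitely many cells of diameter at most $\theta$ in each coordinate. Choose one word for every cell that contains such a tuple, and let $C$ exceed all their lengths. Let $\rho(u)$ be the word chosen for the cell of $u$.
\end{proof}

Given $\theta,C,\rho$, a \emph{site} of $w$ is an occurrence of a factor $u$ of length $C$. \emph{Shortening} the site replaces it by $\rho(u)$. A run \emph{touches} a site if the site's segment contains a recall, or if some recall opens a record created in that segment. A site is \emph{quiet for $w$} if it is touched with probability at most $\theta$.

In a family of disjoint sites, a run touches at most $\min(2R_w,|w|)$ members. Hence the number of members that are not quiet is at most
\begin{equation}
\label{eq:loud}
2b(|w|)/\theta .
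\end{equation}

Write $[t]:=\{1,\dots,t\}$. A \emph{product map} is a map $o:2^{[t]}\to\Omega^*$ of the form
\[
o(S)=c_0\,\beta_1(S)\,c_1\cdots\beta_t(S)\,c_t,
\]
where $c_j,\beta_j^0,\beta_j^1$ are fixed words, and $\beta_j(S)$ is $\beta_j^1$ if $j\in S$ and $\beta_j^0$ otherwise.

\begin{lemma}[Replacement]
\label{lem:replace}
Take $t$ disjoint quiet sites of $w$, numbered from left to right. For $S\subseteq[t]$, let $w_S$ result from shortening the sites in $S$. The runs on all $w_S$ can be coupled so that, on an event $\mathcal M$ of probability at least $1-2t\theta$, either none completes or all complete. In the latter case their outputs form a product map in which $\beta_j^0$ and $\beta_j^1$ are emitted on site $j$ and on its replacement.
\end{lemma}

\begin{proof}
For each input state $q$ and $u\in\Sigma^C$, fix once and for all a joint law of the random draws used on $u$ and on $\rho(u)$. By Lemma~\ref{lem:shorten}, we may choose it so that the two types from entry state $q$ agree with probability at least $1-\theta$.

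Sample such a pair independently for every site and every $q$. A run uses the appropriate half of the pair indexed by its entry state. Give every other symbol of $w\dashv$ its own independent sequence of draws, used from its consumption until the next position is reached. Give the rounds before position $0$ one more sequence. All runs share these sequences. An entry state is independent of the draws of the site being entered, so every run has its correct law.

Let $\mathcal M$ be the event that the run on $w$ touches none of the sites and that the two types agree at every site it enters. Its probability is at least $1-2t\theta$.

On $\mathcal M$, compare the runs on $w$ and $w_S$. Match the records created in corresponding rounds outside the sites of $S$. At the exit of a site of $S$, match the newly created handles that have the same number in the common type. We claim that outside these sites the states agree, and that the registers, the histories, and the records created outside these sites agree under the matching.

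An ordinary round preserves the claim because its draws are shared. A site of $S$ preserves it because the types agree and are not $\mathrm{recall}$; if they are $\mathrm{dead}$, neither run completes. A recall opens no record created in a site. The renamed histories therefore remain equal, and the service gives matching answers. This proves the claim. The runs thus emit the same words outside the sites of $S$, and they complete together.
\end{proof}

\subsection{Sublinear recall recognizes only regular languages}

Fix a regular language $Z\subseteq\Omega^*$ and put $L:=f^{-1}(Z)$. In this subsection, add a deterministic automaton for $Z$ to the control, and let a run complete only if its output lies in $Z$. Recall counts are unchanged. The run completes with probability at least $1/2+\gamma$ on $L$ and at most $1/2-\gamma$ elsewhere.

Take $\theta:=\gamma/2$ and the corresponding $C,\rho$. By Lemma~\ref{lem:replace}, shortening one quiet site changes the completion probability by at most $\gamma$. It therefore preserves membership in $L$.

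A site that is quiet for one input may be touched on an extension of that input, so this fact alone does not give regularity. The next two lemmas find a shortening that is valid in every context. A context $(x,z)$ \emph{separates} $v$ and $v'$ if exactly one of $xvz$ and $xv'z$ lies in $L$.

\begin{lemma}[Short contexts]
\label{lem:context}
There is $m_0\ge1$ such that, whenever $|v|\ge m_0$, $|v'|\le|v|$, and some context separates $v$ and $v'$, a context $(x,z)$ with $|xz|\le|v|$ separates them.
\end{lemma}

\begin{proof}
Choose $m_0$ so that $n/C-2>4b(2n)/\theta$ for all $n\ge m_0$. Take a separating context with $n:=|xz|$ minimal, and suppose $n>|v|$. Together, $x$ and $z$ contain at least $n/C-2$ disjoint sites. Both $xvz$ and $xv'z$ have length at most $2n$, so by~\eqref{eq:loud} one of these sites is quiet for both. Shortening it gives a shorter separating context, a contradiction.
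\end{proof}

\begin{lemma}[Shielded site]
\label{lem:shield}
There is $N$ such that every word $W$ of length $N$ has a factor $v$ with $|v|\ge m_0$ and the following property. Some fixed site of $v$ is quiet for $xvz$ for all $x,z$ with $|xz|\le|v|$.
\end{lemma}

\begin{proof}
We choose $v$ so that a recall in its right half is unlikely, and so that few places in that half can be reached later by following handles.

\emph{Ranks.}
Give a segment rank $0$ if its type is $\mathrm{recall}$ and rank $1$ if its type is $\mathrm{dead}$. Otherwise its rank is one plus the number of distinct entry symbols in its exit registers. Extending a segment to the right cannot increase its rank, because a lost entry symbol cannot return without a recall. Let $\varphi(u)$ be the sum, over all input states $q$, of the expected rank under $\mu(q,u)$. Then
\[
0\le\varphi(uu')\le\varphi(u)\le(k+1)|Q|.
\]
From any entry state, the probability that the rank on $uu'$ is smaller than the rank on $u$ is at most $\varphi(u)-\varphi(uu')$.

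\emph{Choice of scale.}
Put
\[
\eta:=\frac{\theta}{7+4C(k+1)|Q|},
\qquad
J:=\left\lceil\frac{(k+1)|Q|}{\eta}\right\rceil .
\]
Let $K_0\ge m_0$ be a multiple of $2C$. Since $b(n)=o(n)$, we can successively choose a multiple $K_{j+1}$ of $K_j$ with
\begin{equation}
\label{eq:scales}
K_j\le\eta K_{j+1},
\qquad
K_j\,b(2K_{j+1})\le\eta^2K_{j+1}.
\end{equation}
Set $N:=2K_J$. For $0\le s<K_J$ and $0\le j<J$, let
\[
e_{s,j}:=\varphi(W[s,s+K_j])-\varphi(W[s,s+K_{j+1}])\ge0.
\]
For each $s$, the sum over $j$ telescopes to at most $(k+1)|Q|\le\eta J$. So for some $j$, the average of $e_{s,j}$ over $s$ is at most $\eta$. Put $K:=K_j$ and $m:=K_{j+1}$. Split $[0,K_J)$ into intervals of length $m$. On one of them, say $[s_0,s_0+m)$, the average is still at most $\eta$.

Let $v:=W[s_0,s_0+m]$, and measure positions from the start of $v$. Monotonicity of $\varphi$ gives
\begin{equation}
\label{eq:drops}
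\sum_{s=0}^{m-K}\bigl(\varphi(v[s,s+K])-\varphi(v[s,m])\bigr)\le\eta m.
\end{equation}

Call $s\in[0,m)$ \emph{slow} in a run if $s>m-K$, or if the run reaches $s$ and the segment of $v[s,m]$ has smaller rank than that of $v[s,s+K]$. Let $Y$ count the slow positions. Conditioning on the state at each $s$ and using \eqref{eq:scales} and~\eqref{eq:drops}, we obtain
\begin{equation}
\label{eq:slow}
\E Y\le\eta m+K\le2\eta m.
\end{equation}
This holds in every context. It also holds for a run started at position $m/2$ in any input state and stopped at its first recall.

\emph{Recalls in the right half are unlikely.}
Fix $x,z$ with $|xz|\le m$, and write $R:=R_{xvz}$. Then $\E\min(R,m)\le b(2m)$.

Suppose the segment of $v[m/2,m]$ contains a recall. For every $s<m/2$, the segment of $v[s,m]$ then has rank $0$. If $s$ is not slow, the segment of $v[s,s+K]$ also has rank $0$ and so contains a recall. One recall lies in at most $K$ of these segments. Hence
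\[
m/2\le Y+K\min(R,m).
\]
By \eqref{eq:scales}, \eqref{eq:slow}, and Markov's inequality, this has probability at most $4\eta+2\eta^2\le6\eta$.

Put $D:=\eta m/K\le m$. Markov's inequality also gives $\Pr[R>D]\le b(2m)/D\le\eta$.

\emph{Few positions create records near the exit.}
Consider a segment of $v[m/2,m]$ that has no recall and reaches its end. A \emph{chain} is a sequence $h_0,\dots,h_d$ of handles created in this segment, where $h_0$ is in a register at the exit and $h_{i+1}$ is an entry of record $h_i$. The \emph{depth} of a record of the segment is the least $d$ for which it ends such a chain, or $\infty$ if there is none. The record is \emph{near} if its depth is at most $D$. Segments of type $\mathrm{recall}$ or $\mathrm{dead}$ have no near records. The \emph{birth} $\tau(h)$ is the position $s$ such that $h$ is created in the segment of $v[s,s+1]$.

Take a shortest chain to a near record. Only its first member is held at the exit. The handle $h_{i+1}$ stays in the registers from its creation until the creation of $h_i$, since there is no recall. Suppose
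\[
\tau(h_{i+1})<s\le\tau(h_i)-K.
\]
Then $h_{i+1}$ is held at positions $s$ and $s+K$, but not at $m$. So an entry symbol of position $s$ survives to $s+K$ and is lost by $m$, which makes $s$ slow. It follows that $(\tau(h_{i+1}),\tau(h_i)]$ contains at most $K$ positions that are not slow. Thus $[\tau(h_d),\tau(h_0)]$ contains at most $KD+1$ of them.

For a fixed $h_0$ these last intervals are nested, and there are at most $k$ choices of $h_0$. Hence at most $Y+k(KD+1)$ positions are births of near records. We have $KD=\eta m\ge1$. By~\eqref{eq:slow}, the expected number of such positions is therefore at most $2(k+1)\eta m$, from every entry state.

Split $v[m/2,m]$ into $m/(2C)$ sites and sum this bound over the entry states. Some site $u$ creates a near record with probability at most $4C(k+1)|Q|\eta$, simultaneously for all entry states at position $m/2$. The choice of $u$ does not depend on $x$ or $z$.

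\emph{The site $u$ is quiet.}
Suppose that $R\le D$ and that the segment of $v[m/2,m]$ has no recall. If the run never reaches the end of $v$, it does not touch $u$. Otherwise the following invariant holds after $j$ further recalls: every handle of this segment that occurs in a register, in the history, or in a record outside the segment has depth at most $j$.

For $j=0$, the invariant holds at the exit because the history and the earlier records predate the segment. Ordinary rounds preserve it. A recall can expose further handles of the segment only by opening a record of the segment, and that record has depth at most $j$. This proves the invariant. Every record of the segment that is ever opened is therefore near.

Consequently $u$ is touched with probability at most
\[
6\eta+\eta+4C(k+1)|Q|\eta=\theta.\qedhere
\]
\end{proof}

\begin{theorem}[Regular inverse images]
\label{thm:regular}
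For every regular $Z\subseteq\Omega^*$, the language $f^{-1}(Z)$ is regular.
\end{theorem}

\begin{proof}
A word of length at least $N$ has a factor $v$ as in Lemma~\ref{lem:shield}. Let $v'$ result from shortening the site given there. No context with $|xz|\le|v|$ separates $v$ and $v'$. By Lemma~\ref{lem:context}, no context separates them at all. Thus every word of length at least $N$ is syntactically equivalent, with respect to $L$, to a shorter word. The syntactic monoid of $L$ is finite.
\end{proof}

\subsection{Outputs have bounded variation}
\label{sec:variation}

We now want to shorten a prefix $x$ to $x'$ while preserving the difference between $f(xy)$ and $f(xy')$. This involves four inputs, so a union bound would handle only error below $1/4$. To reach every error below $1/2$, we show that at most sites a strict majority of runs is correct both before and after shortening.

Regard $\Omega^*$ as a subset of the free group $F$ on $\Omega$. Roots in $F$ are unique: if $a^\ell=c^\ell$ with $\ell\ge1$, then $a=c$~\cite{LS}. Say that a pair $(S,i)$, with $S\subseteq[t]$ and $i\in[t]$, \emph{misleads} two product maps $o,o'$ if $o(S)=o'(S)$ but
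\[
\bigl(o(\emptyset),o(\{i\})\bigr)\ne\bigl(o'(\emptyset),o'(\{i\})\bigr).
\]

\begin{lemma}[Equality test for product maps]
\label{lem:test}
For every $\eta>0$ there are $t$ and a distribution on pairs $(S,i)$ under which any two product maps on $2^{[t]}$ are misled with probability at most $\eta$.
\end{lemma}

\begin{proof}
Choose integers $B\ge2$ and $J$ with $(32/B)^{1/3}\le\eta/2$ and $B/J\le\eta/2$. Put $t:=B^J$, and identify $[t]$, in order, with the leaves of the complete $B$-ary tree of height $J$. Choose uniformly a depth in $\{0,\dots,J-1\}$, a node at that depth, and $r\in\{0,\dots,B-1\}$. Let $S$ be a uniform subset of the leaves below the first $r$ children of the node. Let $i$ be the first leaf below the node.

Fix $o$ and $o'$. Let $P_j$ be the prefix of $o(\emptyset)$ that precedes $\beta_j^0$, and put
\[
a_j:=P_j\beta_j^1(\beta_j^0)^{-1}P_j^{-1}\in F.
\]
For $S=\{j_1<\dots<j_d\}$, making the substitutions from right to left shows that $o(S)=a_{j_1}\cdots a_{j_d}\,o(\emptyset)$. Define $a_j'$ likewise from $o'$, and set
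\[
g_j(\xi):=a_j^{-1}\xi a_j',
\qquad
\xi_*:=o(\emptyset)\,o'(\emptyset)^{-1}.
\]
Each $g_j$ is a bijection of $F$, and
\begin{equation}
\label{eq:walk}
o(S)=o'(S)\iff g_{j_d}\circ\dots\circ g_{j_1}(1)=\xi_*.
\end{equation}

Call a leaf $j$ \emph{active} if $g_j(\xi_*)\ne\xi_*$. For an active leaf, the orbit of $\xi_*$ under $g_j$ is infinite. Indeed, $g_j^\ell(\xi_*)=\xi_*$ gives $(\xi_*a_j'\xi_*^{-1})^\ell=a_j^\ell$, and uniqueness of roots then gives $g_j(\xi_*)=\xi_*$.

A node is \emph{empty} if its subtree has no active leaf. An internal node is \emph{full} if none of its children is empty, and \emph{mixed} if it is neither empty nor full.

\emph{Empty nodes.}
All bijections below the node fix $\xi_*$. If $o(S)=o'(S)$, then~\eqref{eq:walk} forces $\xi_*=1$. So $o$ and $o'$ agree on $\emptyset$ and on $\{i\}$, and they are not misled.

\emph{Mixed nodes.}
At a mixed node, a uniform root-to-leaf path steps into an empty child with probability at least $1/B$. A path passes from a nonempty node to an empty one at most once. It therefore meets at most $B$ mixed nodes in expectation, and the chosen node is mixed with probability at most $B/J$.

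\emph{Full nodes.}
Start at $1\in F$ and process the leaves below the node in order, applying each $g_j$ with probability $1/2$. Let $p$ be the current distribution on $F$. Leaf $j$ replaces $p$ by $(p+p\circ g_j^{-1})/2$. This decreases $\|p\|_2^2$ by exactly
\[
\tfrac14\|p-p\circ g_j^{-1}\|_2^2.
\]

Let $\pi_r$ be the value of $p(\xi_*)$ after the first $r$ children, and suppose $\pi_r>0$. Inactive leaves do not change $p(\xi_*)$, so it still equals $\pi_r$ just before the first active leaf $j$ of child $r+1$. Put $\ell:=\lfloor2/\pi_r\rfloor$. The $\ell+1$ points $\xi_*,g_j(\xi_*),\dots,g_j^\ell(\xi_*)$ are distinct, so one of them has mass below $\pi_r/2$. Applying Cauchy--Schwarz to the successive differences along this orbit gives
\[
\|p-p\circ g_j^{-1}\|_2^2\ge\frac{(\pi_r/2)^2}{\ell}\ge\frac{\pi_r^3}{8}.
\]
Initially $\|p\|_2^2=1$, and hence $\sum_{r<B}\pi_r^3\le32$. By~\eqref{eq:walk} and H\"older's inequality, the conditional probability that $o(S)=o'(S)$ is
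\[
\frac1B\sum_{r<B}\pi_r\le(32/B)^{1/3}.
\]
The three cases together contribute at most $\eta$.
\end{proof}

Return to the original machine for $f$. Take $t$ from Lemma~\ref{lem:test} with $\eta:=\gamma/8$. Put $\theta:=\gamma/(4t)$, and take the corresponding $C,\rho$.

For a site $u$ of $w=xuz$, let $w':=x\rho(u)z$. Run the machine on $x$, and continue on $u$ and on $\rho(u)$ using the joint law fixed in Lemma~\ref{lem:replace}. Let $X$ and $X'$ be the total outputs on reaching the ends of $xu$ and $x\rho(u)$. The \emph{defect} of the site is $X'X^{-1}\in F$, and it is undefined if either end is not reached. Its distribution does not depend on $z$.

The site is \emph{stable for $w\in\dom f$} if $w'\in\dom f$ and the defect equals $f(w')f(w)^{-1}$ with probability greater than $1/2$.

\begin{lemma}[Stable sites]
\label{lem:stable}
Among any $t$ disjoint quiet sites of a word $w\in\dom f$, one is stable.
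\end{lemma}

\begin{proof}
Use the coupling of Lemma~\ref{lem:replace}, for which $\Pr[\mathcal M]\ge1-\gamma/2$. Let $\mathcal M'$ be the part of $\mathcal M$ on which the runs complete. Since $w\in\dom f$, we have $\Pr[\mathcal M']>1/2$, so every $w_S$ lies in $\dom f$. Each sample $\omega\in\mathcal M'$ determines a product map $o_\omega$. For every $S$, the event
\[
G_S:=\{\omega\in\mathcal M':o_\omega(S)=f(w_S)\}
\]
has probability at least $1/2+\gamma/2$.

Take independent samples $\omega,\omega'$. By Lemma~\ref{lem:test} and averaging, there is a fixed $(S,i)$ for which the probability that $\omega,\omega'\in\mathcal M'$ and $(S,i)$ misleads $o_\omega,o_{\omega'}$ is at most $\eta$. Since $\Pr[G_S]\ge1/2$, we can fix $\omega'\in G_S$ so that this probability, now over $\omega$ alone, is at most $2\eta$.

Every $\omega\in G_S$ satisfies $o_\omega(S)=o_{\omega'}(S)$. So with probability at least $1/2+\gamma/2-2\eta>1/2$, we have both
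\[
o_\omega(\emptyset)=o_{\omega'}(\emptyset)
\quad\text{and}\quad
o_\omega(\{i\})=o_{\omega'}(\{i\}).
\]
The two right-hand sides are majority outcomes, so they are $f(w)$ and $f(w_{\{i\}})$. On $\mathcal M'$, the runs on $w$ and $w_{\{i\}}$ emit the same word after site $i$. The defect of that site is therefore $o_\omega(\{i\})\,o_\omega(\emptyset)^{-1}$, and the site is stable.
\end{proof}

The \emph{prefix distance} of two words $u,v$ is $|u|+|v|-2|u\wedge v|$, where $u\wedge v$ is their longest common prefix. It equals the reduced length of $u^{-1}v$. A partial function has \emph{bounded variation} if for every $\ell$ there is $\ell'$ such that words of its domain at distance at most $\ell$ have images at distance at most $\ell'$.

\begin{theorem}[Bounded variation]
\label{thm:variation}
The function $f$ has bounded variation.
\end{theorem}

\begin{proof}
Words at distance at most $\ell$ have the form $xy,xy'$ with $|y|+|y'|\le\ell$. Fix one of the finitely many such pairs $y,y'$. It suffices to show that
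\[
\Delta(x):=f(xy)^{-1}f(xy'),
\]
defined when $xy,xy'\in\dom f$, takes finitely many values.

The word $x$ contains $\lfloor|x|/C\rfloor$ disjoint sites. By \eqref{eq:loud} and Lemma~\ref{lem:stable}, at most
\[
2t+4b(|x|+\ell)/\theta=o(|x|)
\]
of them fail to be stable for $xy$ or for $xy'$. So if $x$ is long enough, some site is stable for both. Shorten it to obtain $x'$.

The defect has the same distribution for both inputs, and it has only one majority value $a\in F$. Hence $f(x'y)=af(xy)$ and $f(x'y')=af(xy')$, so $\Delta(x')=\Delta(x)$. Repeating the step shows that every value of $\Delta$ is attained on a word of bounded length.
\end{proof}

\subsection{The collapse}

A partial function is \emph{subsequential} if it is computed by a deterministic finite automaton that emits an initial word, a word on each transition, and a final word determined by the accepting state in which the input ends. Every such function lies in $\Trans(\FST)$: emit these words in internal rounds, and loop forever when the automaton rejects.

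Choffrut's theorem~\cite{Choffrut,BR} states that a partial function $f:\Sigma^*\rightharpoonup\Omega^*$ is subsequential if and only if it has bounded variation and $f^{-1}(Z)$ is regular for every regular $Z\subseteq\Omega^*$.

\begin{theorem}[Sublinear-recall collapse]
\label{thm:main}
A partial function is computed with a positive margin by a sublinear recall transducer if and only if it lies in $\Trans(\FST)$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:regular} and~\ref{thm:variation} supply the two conditions of Choffrut's theorem. Conversely, a member of $\FST$ has margin $1/2$ and makes no recall.
\end{proof}

\begin{corollary}[Multi-agent collapse]
\label{cor:agents}
Let a sampled $\TMTn{k}$ or a member of $\SPn{m}$ compute $f$ with a positive margin. Let $p(n)$ be its largest expected number of charged operations on inputs of length $n$. Then
\[
f\in\Trans(\FST)
\quad\text{or}\quad
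\limsup_{n\to\infty}p(n)/n>0.
\]
\end{corollary}

\begin{proof}
If $p(n)=o(n)$, then Proposition~\ref{prop:simulate} gives a sublinear recall transducer for $f$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Sharpness}

The examples below use pops alone. Deciding a language means computing its characteristic function. The first proposition is classical linear speedup~\cite{HS}, applied to pops.

\begin{proposition}[Linear budgets]
\label{prop:linear}
For every $\alpha>0$, the languages decided by a deterministic $\TMTn{k}$, for some $k$, with at most $\alpha n+O(1)$ pops are exactly those decided in time $O(n)$ by a deterministic multitape Turing machine.
\end{proposition}

\begin{proof}
During rounds that neither consume input nor pop, the state and the top blocks evolve autonomously. They cannot repeat within such a stretch of a halting run. A decider with $O(n)$ pops therefore makes $O(n)$ rounds, each simulated in $O(1)$ Turing-machine steps.

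Conversely, take a machine with $h$ tapes and running time $cn+O(1)$. Push the input in blocks of $B$ letters, and reverse it onto a second transcript with $n/B+O(1)$ pops. Store each tape on two transcripts of $B$-cell blocks, keeping the block under the head and its two neighbors in the control. The control simulates $B$ steps at a time and then recenters with at most one pop per tape. The total is $(1+hc)n/B+O(1)$ pops. Choose $B\ge(1+hc)/\alpha$.
\end{proof}

\begin{proposition}[No margin]
\label{prop:margin}
Every decidable language has a sampled $\TMTn{2}$ that, on every input, makes at most one pop in expectation and answers correctly with probability greater than $1/2$.
\end{proposition}

\begin{proof}
Simulate a deterministic two-stack decider, tossing a fair coin before each pop. On tails, stop the simulation, consume the remaining input, and answer by a fair coin. The expected number of pops is at most $\sum_{j\ge1}2^{-j}=1$. If the decider makes $r$ pops, the answer is correct with probability $1/2+2^{-r-1}$.
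\end{proof}

\begin{proposition}[Intermediate budgets]
\label{prop:intermediate}
Let $\bar p(n)$ be the largest expected number of pops on inputs of length at most $n$.
\begin{enumerate}[leftmargin=1.5em]
\item Some sampled $\TMTn{1}$ has $\bar p(n)=\Theta(n/\log n)$.
\item Some sampled $\TMTn{k}$ decides a nonregular language with margin $1/4$ and has $\bar p(n)=O(n/\log n)$ along an infinite sequence of lengths $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both machines parse a binary input into groups $0^j1$, possibly followed by trailing zeros, and toss a fair coin at every $0$. If all $j$ coins of a group are heads, the machine \emph{quits}: it reads the remaining input without popping and rejects. Let $G$ be the number of groups it survives.

On an input of length at most $n$, at most $2n/\log_2n$ groups have $j\ge\frac12\log_2n$. Each other group causes quitting with probability at least $n^{-1/2}$. Hence
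\[
\E G\le2n/\log_2n+\sqrt n.
\]
For $j=\lceil\log_2n\rceil+1$, all groups of $(0^j1)^{\lfloor n/(j+1)\rfloor}$ are survived with probability at least $1/2$. Pushing and popping once per surviving group proves the first claim.

For the second, put $s_i:=2^{4^i}$ and
\[
L:=\{(0^{s_i}1)^{s_i}:i\ge1\}.
\]
This infinite language has unbounded gaps between its word lengths, so it is not regular. The machine pushes its input on one transcript and one mark per $1$ on another. If it reaches the end without quitting, the number $s$ of marks equals $G$. Using further transcripts as unary counters, it tests whether $s$ is some $s_i$ by repeated halving, with $O(s+1)$ pops. If not, it rejects. If so, it compares the stored input with $(0^s1)^s$, stopping at the first mismatch, with $O(s^2)$ pops.

Nonmembers are always rejected. A member is rejected with probability at most $s2^{-s}\le1/4$. For $n=s_i^3<s_{i+1}$, a comparison on an input of length at most $n$ costs $O(s_i^2)=O(n^{2/3})$ pops. At these lengths $\bar p(n)=O(n/\log n)$.
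\end{proof}

\section{Discussion}

\paragraph{Spawning and resuming}
Unbounded \textbf{Spawn} defeats the finite product of agent summaries used in~\cite{Salishev}. Corollary~\ref{cor:agents} shows that it nevertheless adds no transduction when boundedly many agents are active at a time and the charged operations are sublinear. Tickets may link the dormant agents into an unbounded graph. The corollary does not cover a primitive that updates or polls the whole population in one step.

\paragraph{Tools and opaque references}
The tool's memory and computing power play no part in the proof. What matters is that each call exchanges bounded data and that handles reveal only their identity. If the service could read the round number at which a record was created, one final recall would decide any unary language. Likewise, a search over the entire log is not a single recall.

\paragraph{Sampling}
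The first machine of Proposition~\ref{prop:intermediate} pops an unbounded but sublinear number of times. Repeatedly shortening its input eventually makes it quit early, although each shortening barely changes its behavior. This is why the proof returns to the correct value of $f$ after every shortening, rather than accumulating approximation errors. Proposition~\ref{prop:margin} shows that the margin used in this step is necessary.

\section{Conclusion}

The monotone collapse holds well beyond monotone protocols. It survives bounded-error sampling, unlimited spawning, and any sublinear expected number of pops, resumptions, and stateful tool calls. In particular, the pushdown and universal levels of the transcript hierarchy yield nothing beyond finite-state transductions until the pop rate is linear on infinitely many input lengths. At any positive linear rate, deterministic transcript machines already decide every linear-time language.

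\end{document}
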